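\documentclass{article}
\usepackage{times}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\E}{\mathbb{E}}

\title{When Is Tie-Breaking Hard in Multi-Round Scoring Elections?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control by tie-breaking for multi-round scoring rules. In each round such a rule applies some nonconstant scoring vector and eliminates a prescribed number of the lowest scoring candidates. Mattei, Narodytska and Walsh proved this problem NP-complete for several particular rules, one of which has only two stages. We give a classification that holds for all scoring vectors and depends only on the elimination schedule. The width $w(m)$ of a rule on $m$ candidates is the largest $w$ such that, after some round, at least $w$ candidates are gone and at least $w$ remain. Control is polynomial for bounded width, and NP-complete whenever $w(m)\ge m^{\epsilon}$ for a fixed $\epsilon>0$ and all large $m$. Under the Exponential Time Hypothesis, it is not polynomial for any rule whose width tends to infinity, and it is NP-intermediate if in addition $w(m)=m^{o(1)}$.
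\end{abstract}

\section{INTRODUCTION}

Many elections reduce the field before they pick a winner. A committee may draw up a shortlist, halve the field repeatedly, or drop one candidate at a time. Each cut can fall in the middle of a tie, and a chair who resolves these ties may be able to choose the winner. Following the approach to control of Bartholdi, Tovey and Trick \cite{btt}, we can ask whether it is computationally hard for the chair to do so. The same question arises when we compute winners under parallel universes tie-breaking \cite{crx}.

The problem is NP-complete for STV \cite{crx} and ranked pairs \cite{bf}. Mattei, Narodytska and Walsh \cite{mnw} proved NP-completeness for the Baldwin and Coombs rules and for several hybrid rules in the sense of \cite{el}. They also showed that two stages can suffice, using a rule that removes half of the candidates by veto and then applies plurality. Wang et al.\ \cite{wang} gave practical algorithms for STV and ranked pairs. The closest later work is by Boehmer, Bredereck and Peters \cite{bbp}, who study scoring rules that remove one candidate per round. Among other results, they give an algorithm with exponential factor $2^m$ for all such rules, exclude $2^{o(m)}$ for STV under the Exponential Time Hypothesis (ETH), and prove that Baldwin is hard with eight voters.

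These hardness results concern particular vectors and particular schedules. Whole classes of scoring rules have been treated for other problems, such as possible winners \cite{bd}, control by adding voters \cite{hhs}, and manipulation of elimination rules with truncated vectors \cite{dnw}. We know of no published classification for tie-breaking, even for two-stage rules.

In this paper we allow any elimination schedule, and any nonconstant scoring vector in each round. We show that the complexity is governed by the \emph{width} $w(m)$ of the schedule, the largest $w$ such that some round ends with at least $w$ candidates eliminated and at least $w$ remaining. Exhaustive search takes time $m^{O(w)}$ times a polynomial. We prove that every rule with $w(m)\ge m^\epsilon$ for all large $m$ is NP-complete to control (Theorem~\ref{thm:wide}). This contains the results for STV, Baldwin, simplified Coombs and veto followed by plurality. Under ETH, we prove that no rule with $w(m)\to\infty$ can be controlled in polynomial time. Moreover, the exponent $O(w)$ is then optimal if $w(m)\le m^{1/40}$ and $w(m+1)\le2w(m)$ (Theorem~\ref{thm:eth}). So, under ETH, a rule of nondecreasing width is easy to control exactly when its width is bounded. Our reductions are deterministic and never inspect the scoring vectors: one profile works for all of them at once.

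\section{FORMAL BACKGROUND}

An election has a set $C$ of $m$ candidates and a profile of $n$ unweighted votes, each a linear order of $C$. We often describe a profile as a distribution over votes whose probabilities have common denominator $n$. Scores are then expected numbers of points. Logarithms are binary.

A \emph{scoring vector} of length $l$ satisfies $s_1\ge\dots\ge s_l$ and $s_1>s_l$. We normalize to $s_1=1$ and $s_l=0$. The steps $\delta_j=s_j-s_{j+1}$ are then nonnegative and sum to $1$.

A \emph{multi-round scoring rule} specifies, for each $m$, a schedule $m=m_0>m_1>\dots>1$ and a rational scoring vector of length $m_{t-1}$ for each round $t$. These data are computable in time polynomial in $m$. The vectors need not be related to each other. Round $t$ restricts the votes to the remaining candidates and eliminates $d_t=m_{t-1}-m_t$ candidates of lowest score, with ties resolved by the chair. The \emph{width} is
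\[
w(m)=\max_t\,\min(m_t,\;m-m_t).
\]
STV, Baldwin and simplified Coombs (which continues until one candidate is left) have width $\lfloor m/2\rfloor$. Plurality with runoff has width at most $2$.

\smallskip
\noindent\textbf{Name:} \textsc{Control by Tie-Breaking}\\
\noindent\textbf{Question:} For a given profile and candidate $p$, can the ties be resolved so that $p$ is the last candidate left?
\smallskip

This problem is in NP. It does not change if the chair must announce a linear tie-breaking order in advance, since any run is reproduced by ordering the candidates by the round in which they leave.

We reduce from \textsc{1-in-3-SAT}. A formula consists of clauses of three literals, and a \emph{solution} makes exactly one literal true in each clause. The \emph{size} $\nu$ of a formula is the larger of its numbers of variables and clauses. The problem is NP-complete \cite{schaefer}, and there is a linear reduction from \textsc{3SAT}: replace $x\vee y\vee z$ by $(\bar x,a,b)$, $(b,y,c)$, $(c,d,\bar z)$ with fresh variables $a,b,c,d$. By the sparsification lemma \cite{ipz}, ETH therefore gives a constant $c_0>0$ such that \textsc{1-in-3-SAT} has no algorithm running in time $O(2^{c_0\nu})$. An election \emph{encodes} a formula if the chair can make $p$ win exactly when the formula has a solution.

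We first turn formulas into sums, in the manner of P\u{a}tra\c{s}cu and Williams \cite{pw}.

\begin{mylemma}\label{lem:items}
Let $k,\beta\ge1$ and $q=2^\beta$. From a formula of size at most $k\beta$ we can compute, in time $(kq)^{O(1)}$, a set $X$ of items divided into $k$ groups of size $q$, and vectors $a_x\in\mathbb Z^{2k}$ for $x\in X$ with entries of absolute value at most $kq^2$, such that the following are equivalent:
(i) the formula has a solution;
(ii) some choice of one item per group has vector sum zero;
(iii) some multiset of $k$ items has vector sum zero.
\end{mylemma}

\begin{proof}
Pad the variables and split them into $k$ sets of size $\beta$. Group $i$ consists of the assignments to the $i$th set. Split the clauses into $k$ lists of length at most $\beta$. Define $b_x\in\mathbb Z^{2k}$ as follows. Its first $k$ coordinates indicate the group of $x$. Coordinate $k+j$ is a number in base $4$ with one digit for each clause in list $j$, namely the number of literals of that clause made true by $x$. Let $b$ have $1$ in each of the first $k$ coordinates and in every clause digit.

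If the vectors $b_x$ of a multiset sum to $b$, the multiset has one item per group. For such a multiset there are no carries, so the sum is $b$ exactly when its items form a solution. Put $a_x=kb_x-b$.
\end{proof}

\section{RULES OF BOUNDED WIDTH}

We begin with the easy case, in which few sets of survivors are possible.

\begin{mytheorem}\label{thm:easy}
For every multi-round scoring rule, control by tie-breaking can be decided in time $m^{O(w(m))}n^{O(1)}$. It is therefore polynomial if the width is bounded.
\end{mytheorem}

\begin{proof}
We search over sets of survivors, as in \cite{bbp}. Each such set has at most $w$ or at least $m-w$ members, so there are at most $2(m+1)^w$ of them. The size of a set determines the next round, and we can test in polynomial time whether that round can lead from one given set to another. We check whether $\{p\}$ is reachable from $C$.
\end{proof}

\section{SIMULATING BORDA SCORES}

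For the lower bounds, we make an arbitrary scoring vector behave like the Borda count on a weighted tournament of our choice. We use adjacent candidates as McGarvey does \cite{mcgarvey}. We also use the fact, central to Saari's analysis of profiles \cite{saari}, that a Condorcet cycle has no effect on positional scores until one of its members is removed.

A \emph{triangle} is an ordered triple $T=(x,y,z)$ of distinct elements of $C^*=C\cup\{*\}$. Here $*$ is a placeholder that is deleted from all finished votes. The \emph{strings} of $T$ are $xyz$, $yzx$ and $zxy$. Its \emph{reverse} is $\bar T=(x,z,y)$. Fix an order of the other candidates and a gap in that order, and let $S$ be the set of remaining candidates. Suppose that we fill the gap with a random string of $T$ instead of a random string of $\bar T$. Inspecting the strings gives the following.
\begin{quote}
$(\triangle)$\quad No score changes unless exactly two members of $T$ lie in $S$. If $x\notin S$ and $y,z$ occupy positions $j$ and $j+1$, then $y$ gains $\delta_j/3$, $z$ loses $\delta_j/3$, and no other score changes. The same holds after shifting the roles of $x,y,z$ cyclically.
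\end{quote}
If $j$ is uniform, the gain is $1/(3(|S|-1))$ for every vector. However, a family of orders with exactly uniform ranks on all subsets has exponential size \cite{broder}. We use an approximation on the subsets that we need.

A multiset $\Pi$ of orders of $C^*$ is \emph{$\eta$-balanced} on $U$ if, for all distinct $x,y\notin U$, the pair
\[
(\text{number of members of $U$ above $y$},\ \text{whether $x$ is above $y$})
\]
has a distribution within total variation distance $\eta$ of its distribution in a uniformly random order.

We use a theorem of Naor and Naor \cite{nn}. In time polynomial in $l/\zeta$ one can construct a \emph{$\zeta$-biased} multiset in $\{0,1\}^l$, that is, one on which every nontrivial parity character has mean at most $\zeta$ in absolute value. Every subcube then has probability within $\zeta$ of its uniform probability. The other ingredients of the next proof are also familiar from derandomization; compare \cite{eglnv} for intervals and \cite{gkm} for the Fourier method.

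\begin{mylemma}\label{lem:balanced}
Fix $\epsilon,\gamma>0$ and let $m$ be large. Suppose we are given $B\subseteq C$, a list $\mathcal Z$ of polynomially many subsets of $C\setminus B$, and an integer $\kappa\ge0$. In time $m^{O(1)}(\log m)^{O(\kappa)}$ we can construct a multiset that is $m^{-\gamma}$-balanced on every $U$ such that $U\setminus B\in\mathcal Z$ and either $|U\cap B|\le\kappa$ or $|U\setminus B|\ge\max(m^\epsilon,|B|^4)$.
\end{mylemma}

\begin{proof}
Add $\emptyset$ to $\mathcal Z$. Let $Q=2^b$ satisfy $m^{\gamma+3}\le Q<2m^{\gamma+3}$, and put $\theta=Q^{-4}$. We give each $z\in C^*$ a label $u_z\in\{0,\dots,Q-1\}$ and sort by increasing label, resolving equal labels in a fixed way. Call independent uniform labels \emph{ideal}. It suffices to ensure that, for every $U$ in the statement and distinct $x,y\notin U$, each event
\[
E:\qquad u_y=i,\quad u_x=i',\quad |\{z\in U:u_z<i\}|=j
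\]
has probability within $2\theta$ of its ideal probability. Indeed, the joint distribution of these three quantities is then within $1/Q$ of ideal. Taking $U=\emptyset$ shows that two given labels coincide with probability at most $2/Q$. The total error is thus $O(m^2/Q)$, which is at most $m^{-\gamma}$. We draw the labels inside and outside $B$ independently.

\emph{Labels outside $B$.} Once the labels in $B$ are fixed, $E$ is either impossible or prescribes at most two labels and the number of labels below $i$ in a set from $\mathcal Z$. There are $M=m^{O(1)}$ events of this form. For a labelling $u$ of $C^*\setminus B$, let $f(u)\in[-1,1]^M$ list their indicators minus their ideal probabilities.

We choose labellings one at a time. If $F$ is the sum of $f$ over the earlier choices, we choose $u$ with $\langle F,f(u)\rangle\le0$. The ideal expectation of this inner product is zero, and its conditional expectations are explicit sums of binomial probabilities. We can therefore find $u$ label by label in polynomial time. Each choice increases $\|F\|^2$ by at most $M$. After $M/\theta^2$ choices, every coordinate of $f$ has average at most $\theta$ in absolute value. We draw uniformly from these choices. At a cost of $\theta$, we may now treat the labels outside $B$ as ideal.

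\emph{Labels in $B$.} Let $J$ be a large constant. We take the bitwise sum modulo $2$ of two independent labellings. The first is $(J+2)$-wise independent, and is given by a random polynomial of degree at most $J+1$ over the field of order $Q$. The second is $\theta(b+1)^{-\kappa}$-biased. The sum has both properties, and the construction meets the time bound.

Suppose that $|U\cap B|\le\kappa$. The range of a label splits into $b+1$ dyadic intervals, on each of which the comparison with $i$ is constant. For fixed labels outside $B$, the event $E$ is thus a disjoint union of at most $(b+1)^\kappa$ subcubes. The error is at most $\theta$.

Otherwise put $Z=U\setminus B$ and condition on $u_y=i$ and $u_x=i'$, an event that has its ideal probability. The count in $E$ is a sum $V_0+V$ of independent variables. Here $V_0$ is binomial with parameters $|Z|$ and $\alpha=i/Q$, and $V$ is a sum of at most $|B|$ indicators of mean $\alpha$ that are $J$-wise independent. By counting the complement if necessary, assume $\alpha\le1/2$. For complex $\omega$ with $|\omega|=1$, put $\rho=|\omega-1|$. Then
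\[
|\E\,\omega^{V_0}|=(1-\alpha(1-\alpha)\rho^2)^{|Z|/2}\le e^{-|Z|\alpha\rho^2/4}.
\]
Taylor's theorem along the chord from $1$ to $\omega$ gives
\[
\Bigl|\omega^V-\sum_{l<J}\binom Vl(\omega-1)^l\Bigr|\le\binom VJ\rho^J .
\]
For $l\le J$ the expectation of $\binom Vl$ has its ideal value, and $\E\binom VJ\le(|B|\alpha)^J$. So the actual and ideal values of $\E\,\omega^{V_0+V}$ differ by at most
\[
2(|B|\alpha\rho)^Je^{-|Z|\alpha\rho^2/4}=O\bigl((|B|/\sqrt{|Z|})^J\bigr)=O(m^{-\epsilon J/4}).
\]
The first estimate uses $\alpha\le\sqrt\alpha$ and the boundedness of $t^Je^{-t^2/4}$. By Fourier inversion, the same bound holds for each point probability of $V_0+V$. It is below $\theta$ for a suitable constant $J$.
\end{proof}

Now let $C$ consist of $p$, a sequence of \emph{dummies} $z_1,z_2,\dots$, and a set $B$ of at least two \emph{active} candidates. Consider a family of weighted triangles, where a negative weight stands for the reverse triangle with the opposite weight. We define \emph{virtual scores} $\varphi_S$ on $S$, starting from zero. A triangle $(x,y,z)$ of weight $\lambda$ \emph{acts} only if exactly two of its members lie in $S$. If $x$ is the absent member, it adds $\lambda$ to $\varphi_S(y)$ and subtracts $\lambda$ from $\varphi_S(z)$. The other two cases are obtained cyclically.

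Call $S$ \emph{admissible} if it contains $p$, its dummies form a final segment of the sequence, and either $|S\cap B|\le\kappa$ or $|S|\ge m^\epsilon+2|B|^4$.

\begin{mylemma}\label{lem:sim}
Fix $\epsilon>0$ and let $m$ be large. Suppose the weights have polynomially bounded total and a polynomially bounded common denominator. Let $\sigma$ be a permutation of $C^*$ of order at most $m$ that moves only active candidates. In time $m^{O(1)}(\log m)^{O(\kappa)}$ we can construct a profile with the following properties under every scoring vector.
\begin{enumerate}
\item If $S$ is admissible and $\varphi_S(x)>\varphi_S(y)$, then $x$ outscores $y$ on $S$.
\item Let $\sigma(S)=S$ and let $O\subseteq S\cap B$ be an orbit of $\sigma$. Suppose that the triangles $(*,p,y)$ for $y\in O$ have equal weights, and that all other triangles of the family that meet $O$ lie inside $S$. Then the members of $O$ are exactly tied on $S$.
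\end{enumerate}
\end{mylemma}

\begin{proof}
Scale the weights to positive integers with total $W$. Choose a constant $\gamma$ with $2Wm^{3-\gamma}<1/(3m)$. Let $\mathcal Z$ contain every set obtained from $p$ and a final segment of the dummies by deleting at most four elements. Take $\Pi$ from Lemma~\ref{lem:balanced}. The conditions on $U$ in that lemma are invariant under $\sigma$. We may therefore replace $\Pi$ by the union of its images under the powers of $\sigma$, which makes it $\sigma$-invariant.

For a triangle $T=(x,y,z)$, form a list $G(T)$ of $3|\Pi|$ votes as follows. From each order in $\Pi$, delete $y$ and $z$, and replace $x$ by each string of $T$ in turn. The \emph{neutral} profile has $W$ copies of $G(T)$ for every ordered triple $T$, so at most $Wm^3$ lists in total. For each $T$ of weight $\lambda$ in our family, we replace $\lambda$ copies of $G(\bar T)$ by $G(T)$. We measure scores by summing the mean scores in the lists.

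Suppose first that $\Pi$ were the set of all orders. The neutral profile would tie all members of $S$. By $(\triangle)$, the final score of $v$ would be a constant plus $\varphi_S(v)/(3(|S|-1))$.

Now consider the actual $\Pi$. The position of $v\notin T$ in a vote of $G(T)$ is determined by the number of members of $S\setminus(T\cup\{v\})$ above $v$ in the underlying order and by whether $x$ is above $v$. For $v\in T$, it is determined by the string and the number of members of $S\setminus T$ above $x$. If $S$ is admissible, $\Pi$ is balanced on these sets. Each list therefore contributes an error of at most $m^{-\gamma}$. The choice of $\gamma$ gives the first property.

For the second property, the neutral profile is $\sigma$-invariant and so ties $O$. By $(\triangle)$, the only replacement that affects $y\in O$ is the one for $(*,p,y)$. Its effect is the same for all $y\in O$, again by invariance.
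\end{proof}

\section{BREAKING TIES IN WIDE RULES}

Throughout this section $\epsilon>0$ is fixed and $m$ is large. We take a formula of size at most $k\beta$ and its items $X$ from Lemma~\ref{lem:items}. The items are active candidates, as are $4k$ \emph{checkers} $c_j^+,c_j^-$ for $1\le j\le2k$. We will always have $|B|\le4kq$. Thus any set with at least
\[
L=m^\epsilon+2(4kq)^4
\]
members meets the size condition for admissibility.

Each candidate $y\ne p$ has a \emph{level} $\lev(y)\in[0,m]$, and $\lev(z_i)=i$. We implement levels by triangles $(*,p,y)$ of weight $2m-\lev(y)$. The \emph{height} of $y$ is $\varphi_S(y)+2m$. If no other triangle acts, each $y\neq p$ has height $\lev(y)$ and $p$ has height greater than $2m$.

We describe runs in terms of heights, and check that every set reached while $p$ remains is admissible. By Lemma~\ref{lem:sim} and induction on the rounds, the description is then valid for the true scores.

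\subsection{Testing a selection}

Both constructions in this section let the chair eliminate a set $R\subseteq X$ before some round $v$. They then test whether $\sum_{x\in R}e_x=0$, for certain polynomially bounded vectors $e_x\in\mathbb Z^{2k}$.

Let $D'$ be the number of dummies eliminated before round $v$, and let $D=D'+d_v$. Assume that there are more than $D$ dummies. Put $\Gamma=8k(1+\sum_x\|e_x\|_1)$. The \emph{test} has three parts:
\begin{itemize}
\item every checker has level $D+1/\Gamma$;
\item for all $x$ and $j$, the triangle $(x,c_j^+,c_j^-)$ has weight $2e_x(j)/\Gamma$;
\item for each checker $c$, the triangle $(c,z_D,p)$ has weight $\Lambda$, the least integer exceeding twice the total weight of all triangles not of this form.
\end{itemize}
The triangles in the second part have total weight below $1/4$. While $p$, $z_D$ and all checkers remain, the test gives the checkers heights above $D-1/4$, and its last two parts affect nobody else.

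\begin{mylemma}\label{lem:test}
Suppose round $v$ begins with exactly the following candidates: $p$, the checkers, the items outside $R$ and the dummies after $z_{D'}$. Suppose that from then on, disregarding the last two parts of the test, items have height $D+1/2$, dummies and checkers are at their levels, and $p$ is above $2m$. If $\sum_{x\in R}e_x\ne0$, then $p$ is eliminated in round $v+1$. Otherwise $p$ wins. In both cases, while $p$ remains, the dummies leave in order, and each set of survivors that contains an active candidate contains all dummies after $z_D$.
\end{mylemma}

\begin{proof}
If the sum is nonzero, some checker has height below $D$. Round $v$ then eliminates $z_{D'+1},\dots,z_{D-1}$ and exactly one checker. In the next round $p$ has lost $\Lambda$ to $z_D$, and no other triangle of weight $\Lambda$ acts. So $p$ is strictly lowest.

If the sum is zero, round $v$ eliminates $z_{D'+1},\dots,z_D$. From then on, the triangles of weight $\Lambda$ can only transfer points from checkers to $p$. All active candidates stay below height $D+1$, the dummies stay at their levels, and $p$ is strictly highest in every round.
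\end{proof}

\subsection{One large tie}

We first let the chair make the whole selection in one round.

\begin{mylemma}\label{lem:one}
Suppose some round $t$ has $d_t>kq$, $m_t\ge12k$ and $m_{t-1}\ge L$. Then we can construct an election with $m$ candidates that encodes the formula in time $m^{O(1)}(\log m)^{O(k)}$. If $m_t\ge4L$, polynomial time suffices.
\end{mylemma}

\begin{proof}
The active candidates are the items and the checkers. Let $\sigma$ permute the items in a single cycle. Put
\[
v=t+1,\qquad D'=m-m_t-(kq-k),\qquad e_x=(kq-k)a_x-\sum_{y\in X}a_y .
\]
Give every item level $D'+1/2$. In both cases below, the checkers have higher levels, and all triangles other than the level triangles have their three members present at the start of round $t$.

Since $m-m_{t-1}<D'$, the earlier rounds eliminate only dummies before $z_{D'}$. In round $t$ the items are exactly tied, by Lemma~\ref{lem:sim}. This round eliminates the remaining dummies up to $z_{D'}$, together with any set $R$ of $kq-k$ items that the chair chooses. We have
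\[
\sum_{x\in R}e_x=-(kq-k)\sum_{x\in X\setminus R}a_x .
\]
By Lemma~\ref{lem:items}, the chair can make this sum zero exactly when the formula has a solution. At this point $m_t-5k-1\ge m_t/2$ dummies remain.

\emph{Case 1: $m_v>m_t/2$.} Add the test, and add a triangle $(z_{D'},x,p)$ of weight $d_v$ for each item $x$. After round $t$, these triangles have the effect of raising the level of each surviving item to $D+1/2$. There are $m_v-5k-1\ge1$ dummies after $z_D$, so Lemma~\ref{lem:test} applies.

\emph{Case 2: $m_v\le m_t/2$.} We do not use the test. Give the checkers level $D'+1$, and let $\Lambda$ be the least integer exceeding twice the total weight of the level triangles. Give $(x,c_j^+,c_j^-)$ weight $\Lambda e_x(j)$. Let $F$ consist of the last $m_v-1$ dummies, and note that $z_{D'+1}\notin F$. For each $z\in F$, give $(z_{D'},z,z_{D'+1})$ weight $\Lambda$.

If the sum is nonzero, then in round $v$ some checker and all members of $F$ outscore $p$, so $p$ is eliminated. If the sum is zero, the $m_v$ members of $F\cup\{p\}$ are the only candidates with positive virtual score, so they survive. After that only level triangles act, and $p$ wins.

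It remains to check admissibility. The dummies always leave in order. Up to the start of round $t$, at least $L$ candidates remain. Later sets have at most $5k$ active candidates, so $\kappa=5k$ suffices. Moreover, each later set with an active candidate has at least $m_t/2-5k$ members. If $m_t\ge4L$ this is at least $L$, and $\kappa=0$ suffices.
\end{proof}

\subsection{Many small ties}

If no round is large, the chair has to make one binary choice at a time. Similar choice gadgets are used for STV and veto elimination in \cite{bo,dnw}. Here each tie must be exact whatever the earlier choices were. We achieve this by eliminating both tied candidates before the next choice, which restores the symmetry.

\begin{mylemma}\label{lem:many}
Let $\beta=1$. Suppose there are at least $3k+1$ rounds and $m_{3k+1}\ge2L$. Then we can construct an election with $m$ candidates that encodes the formula in polynomial time.
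\end{mylemma}

\begin{proof}
Write group $i$ as $\{x_i,x_i'\}$. Add two active candidates $r_i,r_i'$ for each $i$, called \emph{switches}. Let $\sigma$ exchange $r_i$ with $r_i'$ for all $i$ at once. Put $v=3k+1$ and
\[
g_i=m-m_{3i}-3i,\qquad n_i=g_{i-1}+d_{3i-2}-1 .
\]
Then $g_0=0$ and $g_{i-1}\le n_i\le g_i$. Add the test with $D'=g_k$ and $e_x=a_x$. There are $m_v-5k-1\ge1$ dummies after $z_D$. Give the items level $D+1/2$, and give $r_i$ and $r_i'$ level $n_i+i/(2k)$. Finally add triangles $(r_i,x_i',x_i)$ and $(r_i',x_i,x_i')$ of weight $m$.

We claim that, for $i\le k$, the first $3i$ rounds eliminate exactly the first $g_i$ dummies, the first $i$ pairs of switches, and one item of the chair's choice from each of the first $i$ groups. Assume this for $i-1$. In round $3i-2$, the lowest candidates are the $d_{3i-2}-1$ remaining dummies up to $z_{n_i}$, followed by $r_i$ and $r_i'$. The set of survivors is $\sigma$-invariant, so these two switches are exactly tied by Lemma~\ref{lem:sim}. The chair eliminates either one, say $r_i$.

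The height of $x_i$ now becomes negative. The lowest candidates are, in order,
\[
x_i,\ r_i',\ z_{n_i+1},\dots,z_{g_i}.
\]
Indeed, later switches have levels above $g_i$, and the checkers and other items have heights above $D-1/4>g_k$. Within this list, the removal of $x_i$ only lowers $r_i'$ further. The list has $2+g_i-n_i=d_{3i-1}+d_{3i}$ members, so the next two rounds eliminate exactly these candidates. The two triangles of group $i$ then have one member left and never act again. This proves the claim.

By Lemmas~\ref{lem:items} and~\ref{lem:test}, the election encodes the formula. The dummies leave in order, and every set reached that has an active candidate has at least $m_v-5k\ge L$ members. Hence all these sets are admissible with $\kappa=0$.
\end{proof}

Every wide schedule offers one of these two opportunities.

\begin{mytheorem}\label{thm:wide}
Control by tie-breaking is NP-complete for every multi-round scoring rule such that $w(m)\ge m^\epsilon$ for some $\epsilon>0$ and all large $m$.
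\end{mytheorem}

\begin{proof}
Consider any large $m$ with $w=w(m)\ge m^\epsilon$. We show that every formula of size at most $k=\lfloor w^{1/5}\rfloor$ can be encoded with $m$ candidates in time $m^{O(1)}$. Apply the preceding lemmas with $\beta=1$ and with $\epsilon/2$ in place of $\epsilon$. Then $L=m^{\epsilon/2}+2(8k)^4$, so $w\ge4L\ge12k$.

Let round $h$ attain the width, so that $m_h\ge w$ and $m-m_h\ge w$. If $h\ge3k+1$, then $m_{3k+1}\ge w$ and Lemma~\ref{lem:many} applies. Otherwise some round $t\le h$ has $d_t\ge w/(3k)>2k$ and $m_t\ge w$. The polynomial case of Lemma~\ref{lem:one} then applies.

For a formula of large size $\nu$, it suffices to take $m=\nu^{\lceil5/\epsilon\rceil}$.
\end{proof}

\section{BREAKING TIES IN NARROW RULES}

A schedule of small width has one round that removes almost everybody. Lemma~\ref{lem:one} covers the case in which the width is attained just after that round. It may instead be attained just before, as in the schedule $m,m-1,\dots,m-w,1$. Each of the few early eliminations must then be a choice among many tied candidates, and there is no room to restore symmetry by eliminating the rest of them. We need a different profile. Its cyclic part is related to a construction of Coleman and Teague \cite{ct}.

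In this section, $\beta=\lfloor(\log m)/40\rfloor$ and $q=2^\beta\le m^{1/40}$.

\begin{mylemma}\label{lem:early}
Let $m$ be large and $1\le k\le m^{1/40}$. Suppose that $m-m_h=k$ and $m_{h+1}\le k$ for some $h$. Then every formula of size at most $k\beta$ can be encoded with $m$ candidates in time $m^{O(1)}$.
\end{mylemma}

\begin{proof}
Take disjoint copies $X_1,\dots,X_h$ of the item set, called \emph{pools}, and one more candidate $o$. Together they form a set $Y$. Since $h\le k$, its size is $A\le2m^{3/40}$. The other $N=m-A$ candidates form a set $K$. It contains $p$, a set of $k$ \emph{friends}, and checkers $c_{j,l}^+,c_{j,l}^-$ for $j\le2k$ and $l\le k$.

\emph{The votes.} We use three independent random objects.
\begin{itemize}
\item The \emph{block} lists $o,X_1,\dots,X_h$. All pools appear in the same uniformly random rotation of a fixed list of the items. The whole block is reversed with probability $1/2$. Candidates that a vote places elsewhere are omitted from it.
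\item The \emph{frame} lists $p$, then a uniformly random rotation of the friends, then the rest of $K$ in a fixed order. This whole list is then rotated uniformly at random.
\item The number $\tau$ is the sum of two independent uniform elements of $\{1,\dots,\ell\}$, where $\ell=\lceil m^{3/4}\rceil$. Its point probabilities are at most $1/\ell$, and consecutive ones differ by at most $1/\ell^2$.
\end{itemize}
A vote has type 3 with probability $m^{-2}$. The remaining probability is divided between types 1 and 2 in the ratio $3:1$.
\begin{enumerate}
\item Insert the block into the frame so that $\tau$ members of $K$ follow it. Move a uniformly random member of $Y$ to last place.
\item Insert the block in the same way. Choose a triangle $T$ on $Y\cup\{*\}$ with probability proportional to $3k^2+\lambda(T)$. Put a random string of $T$ into a uniformly random one of the $N+1$ gaps of the frame, ahead of the block if they share a gap. For $x\in X_t$, we set $\lambda(*,o,x)=3k^2-t$, and $\lambda(y,o,x)=k$ for all $y\in X_s$ with $s<t$.
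\item Use a fixed cyclic order of $K$ in which each $c_{j,l}^+$ is next to $c_{j,l}^-$. Choose $T=(x,c,c')$, where $x$ is in a pool and $c,c'$ are neighbours, with probability proportional to $kq^2+\lambda(T)$. Merge $c$ and $c'$ into one slot, rotate uniformly, and fill the slot with a random string of $T$. Put the block first or last with equal probability. We set $\lambda(x,c_{j,l}^+,c_{j,l}^-)=a_x(j)$.
\end{enumerate}
In both types 2 and 3, $\lambda(\bar T)=-\lambda(T)$ and all other values of $\lambda$ are zero. The probabilities are nonnegative and have a common denominator $m^{O(1)}$. The \emph{neutral} profile is obtained by setting $\lambda=0$ everywhere. The actual profile arises from it by moving probability between triangles and their reverses, so $(\triangle)$ applies.

Consider a round $t\le h+1$. Assume inductively that the survivors are $S=C\setminus R$, where $R$ consists of $d_s$ members of $X_s$ for each $s<t$.

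\emph{Step 1: every $c\in K$ outscores every $y\in S\cap Y$.} A score equals $\sum_j\delta_j\Pr[\text{position}\le j]$. It therefore suffices to compare these probabilities for each $j<|S|$.

Let $j\le N-2\ell$. Votes of type 1 give $c$ probability at least $(1-m^{-2})\,3j/(4N)$. Outside type 3, $y$ can reach the first $j$ positions only in a string placed in one of the first $j$ gaps. Its probability is at most $j/(4N)+m^{-2}$, which is smaller. Now let $j>N-2\ell$. Then $c$ has probability $1-O(\ell/m)=1-O(m^{-1/4})$. But $y$ is last with probability at least $1/(2A)$, so its probability is again smaller.

\emph{Step 2: neutral scores in $S\cap Y$ differ by $O(m^{-54/40})$.} Type 3 contributes at most $m^{-2}$. Condition on type 1 or 2 and on the candidate or triangle placed outside the block. Let $f(i)$ be the probability that exactly $i$ members of $S$ follow the block. In type 1, $f$ is a shift of the distribution of $\tau$. In type 2, it is the sum of shifts of the two functions
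\[
\Pr[\tau=i]\,\frac{i}{N+1}\qquad\text{and}\qquad\Pr[\tau=i]\Bigl(1-\frac{i}{N+1}\Bigr).
\]
In both cases $|f(i+1)-f(i)|=O(\ell^{-2})$ for all integers $i$.

Suppose the block has $a$ members in $S$. Let $\tilde s_l$ be the expected number of points for the $l$th lowest of these places. For $l<a$,
\[
\tilde s_{l+1}-\tilde s_l=\sum_j\delta_j\,f(|S|-l-j).
\]
So the second differences of $\tilde s$ are $O(\ell^{-2})$. By reversal, a member of the block is $l$th lowest as often as it is $l$th highest. Its expected score is therefore within $O(A^2/\ell^2)$ of $(\tilde s_1+\tilde s_a)/2$. This last number depends only on the type and on $a$.

For $x,x'\in S\cap Y$, exchange their names in the choice of the outside candidate or triangle. This preserves neutral probabilities and preserves $a$. If $x$ was outside the block, then $x'$ now receives exactly the expected points that $x$ did. Hence their neutral scores differ by $O(A^2/\ell^2+m^{-2})=O(m^{-54/40})$.

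\emph{Step 3: if $t\le h$, the members of $X_t$ are exactly tied and strictly lowest.} Each pool is contiguous in the block. The positions of members of $X_t$ therefore do not change if we freeze the internal orders of all other pools. After this change, the neutral profile is invariant under rotating $X_t$ alone. This rotation fixes $S$, so the neutral scores in $X_t$ are equal.

By $(\triangle)$, the weights of type 3 do not affect $S\cap Y$. Consider a triangle of type 2 with exactly two members in $S$. The block then has $|S\cap Y|-2$ members in $S$. So the position $j$ of the pair has the same distribution for all such triangles. Given $\tau$, the $N+1$ gaps produce each value $j\in\{1,\dots,|S|-1\}$ once, except for fewer than $A$ consecutive values covered by the block. A given $j$ is omitted for at most $A$ values of $\tau$. It thus has probability at least $(1-A/\ell)/(N+1)$. Each unit of $\lambda$ therefore transfers the same amount
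\[
\mu=\Omega\bigl(1/(k^2A^3m)\bigr)=\Omega(m^{-51/40}).
\]
A surviving member of $X_u$ receives its neutral score plus $\mu\psi(u)$, where
\[
\psi(u)=u-3k^2-k\sum_{s<t}d_s\,\sgn(u-s).
\]
For $u>t$ we have $\psi(u)-\psi(t)=u-t\ge1$. For $u<t$ we have $\psi(u)-\psi(t)\ge u-t+k\ge1$. Every $\psi(u)$ is a negative integer and the transfers within $S\cap Y$ sum to zero, so $o$ gains. Thus the transfers put $X_t$ at least $\mu$ below the rest of $S\cap Y$. This exceeds the error in Step 2. Together with Step 1, it proves the claim.

In each round $t\le h$, the chair can therefore eliminate any $d_t$ members of $X_t$, and nobody else. After round $h$, the set $R$ represents a multiset of $k$ items, and every choice of one item per group is attainable.

\emph{Step 4: round $h+1$.} In types 1 and 2, each member of $K$ has a uniform place in the frame, independently of all other choices. The neutral votes of type 3 are invariant under rotating the fixed cyclic order of $K$. So scores in $K$ differ only through the weights of type 3. By $(\triangle)$, these change the score of $c_{j,l}^\pm$ by $\pm\mu'\sum_{x\in R}a_x(j)$ and change no other score. The factor $\mu'$ is the same for all these triangles. It is positive because the pair can occupy any two consecutive positions, with the block either first or last.

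If $\sum_{x\in R}a_x\ne0$, at least $k\ge m_{h+1}$ checkers outscore $p$, and $p$ is eliminated. Otherwise all of $K$ is tied at the top, by Step 1. The chair then keeps $p$ and $m_{h+1}-1$ friends.

\emph{Step 5: the remaining rounds.} With probability at least $1-k/N-m^{-2}$, a vote has type 1 or 2 and its frame does not begin with a friend. In such a vote $p$ is first among the survivors, and each surviving friend is last with probability at least $1/k$. So in every later round $p$ scores at least $1-k/N-m^{-2}$, while each friend scores at most $1-1/(2k)$. Hence $p$ wins. By Lemma~\ref{lem:items}, the election encodes the formula.
\end{proof}

We can now treat every width that tends to infinity, however slowly.

\begin{mytheorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ such that the following hold for every multi-round scoring rule with $w(m)\to\infty$.
\begin{enumerate}
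\item Control by tie-breaking is not in P.
\item If $w(m)\le m^{1/40}$ and $w(m+1)\le2w(m)$ for all large $m$, then control by tie-breaking cannot be decided in time $m^{c\,w(m)}n^{O(1)}$.
\end{enumerate}
\end{mytheorem}

\begin{proof}
Let $m$ be large, with $w=w(m)\le m^{1/40}$, and let $1\le k\le w/12$. We claim that a formula of size at most $k\beta$ can be encoded in time $m^{O(1)}(\log m)^{O(k)}$, with constants independent of $k$.

Every $m_t$ is at most $w$ or at least $m-w$. Let $h$ be the last index with $m_h\ge m-w$. Then $w=\max(m-m_h,m_{h+1})$. If $m-m_h=w$, apply Lemma~\ref{lem:early} with $w$ in place of $k$. Otherwise $m_{h+1}=w\ge12k$ and $d_{h+1}\ge m-2w>kq$. For $\epsilon=1/2$ we also have $L=O(\sqrt m)$, so $m_h\ge L$. Hence Lemma~\ref{lem:one} applies to round $h+1$. This proves the claim.

Suppose that control is in P, and fix any $k$. For a formula of large size $\nu$, take $m=2^{40\lceil\nu/k\rceil}$. Then $k\beta\ge\nu$ and $w(m)\ge12k$. If $w(m)\le m^{1/40}$, use the claim. Otherwise $\nu\le\lfloor w(m)^{1/5}\rfloor$, and we use the encoding in the proof of Theorem~\ref{thm:wide} with $\epsilon=1/40$. For large $\nu$, this decides the formula in time $m^{O(1)}=2^{O(\nu/k)}$, where the constant in the exponent does not depend on $k$. A large enough $k$ contradicts ETH.

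For the second part, fix a threshold beyond which the hypotheses and the claim hold and $w(m)\ge12$. Given a formula of large size $\nu$, take the least $m$ beyond this threshold with $\lfloor w(m)/12\rfloor\lfloor(\log m)/40\rfloor\ge\nu$. Put $k=\lfloor w(m)/12\rfloor$. By minimality and $w(m)\le2w(m-1)$, we have $w(m)\log m\le c_1\nu$ for an absolute constant $c_1$. As $w(m)\to\infty$, both $\log m$ and $k\log\log m$ are $o(\nu)$. Finding $m$ and building the election thus take time $2^{o(\nu)}$, and $n=2^{o(\nu)}$. The supposed algorithm would decide the formula in time $2^{cc_1\nu+o(\nu)}$. This contradicts ETH for $c<c_0/c_1$.
\end{proof}

\begin{mycorollary}\label{cor:dichotomy}
Assume ETH. For a multi-round scoring rule of nondecreasing width, control by tie-breaking is in P if and only if the width is bounded. For any multi-round scoring rule with $w(m)\to\infty$ and $w(m)=m^{o(1)}$, the problem is neither in P nor NP-hard.
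\end{mycorollary}

\begin{proof}
By Theorems~\ref{thm:easy} and~\ref{thm:eth}, we only need to exclude NP-hardness when $w(m)=m^{o(1)}$. A polynomial reduction followed by the algorithm of Theorem~\ref{thm:easy} would decide formulas of size $\nu$ in time $2^{\nu^{o(1)}}$.
\end{proof}

In particular, the two-stage theorem of \cite{mnw} does not depend on veto, on plurality, or on keeping half of the field. A two-stage rule that shortlists $k(m)$ candidates has width $\min(k(m),m-k(m))$, which gives the following.

\begin{mycorollary}
Shortlist $k(m)$ candidates with any nonconstant scoring vector and elect one of them with any nonconstant scoring vector, where $1<k(m)<m$ and these data are computable in time polynomial in $m$. Let $w(m)=\min(k(m),m-k(m))$. Control by tie-breaking is polynomial if $w$ is bounded. It is NP-complete if $w(m)\ge m^\epsilon$ for some $\epsilon>0$ and all large $m$. Under ETH, it is NP-intermediate if $w(m)\to\infty$ and $w(m)=m^{o(1)}$.
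\end{mycorollary}

\section{CONCLUSION}

We have classified control by tie-breaking for multi-round scoring rules according to their width, as summarized in Table~\ref{tab:summary}. In each row, the choice of nonconstant scoring vectors makes no difference. Under ETH, a designer who wants a rule of nondecreasing width with efficiently computable parallel universes winners has only one option. The rule must remove a bounded number of candidates and then, in a single round, all but a bounded number.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Width & Complexity & Example\\
\midrule
bounded & P & plurality with runoff\\
$\to\infty$ and $m^{o(1)}$ & NP-intermediate (ETH) & shortlist of $\lceil\log m\rceil$\\
at least $m^\epsilon$ for large $m$ & NP-complete & repeated halving\\
\bottomrule
\end{tabular}
\caption{Control by tie-breaking for multi-round scoring rules.}
\label{tab:summary}
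\end{table}

Some questions remain. Our bounds on the exponent match only for widths up to $m^{1/40}$ that satisfy $w(m+1)\le2w(m)$. We have not classified unbounded widths that fall below a constant infinitely often, or rules like Nanson's whose schedule depends on the votes. Finally, our elections have many voters. With few voters the scoring vectors do matter \cite{bbp}, and it would be interesting to classify that case as well.

\end{document}
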